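# DUALITY GAP IN CONVEX PROGRAMMING ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By results of Rockafellar and Kummer, a feasible convex program on $\mathbb R^N$ with real valued data and weakly analytic constraints has no duality gap. We classify the real analytic Hadamard manifolds on which this remains true for geodesically convex programs with Lipschitz data. They are the Riemannian products of symmetric spaces of noncompact type and of manifolds in which any two asymptotic rays are at distance zero. For smooth metrics the same classification holds with a larger class of constraints. These products are also the only Hadamard manifolds on which the dual value of a Lipschitz program can always be computed on a flat through any given feasible point. No group action and no lower curvature bound is assumed. On symmetric spaces the Lipschitz hypothesis is not needed, and in pinched negative curvature no feasible program with real valued convex data has a gap.

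**Keywords.** Duality gap, geodesic convexity, weakly analytic functions, symmetric spaces, rank rigidity.

**MSC 2020.** 90C25, 90C46, 53C24, 53C35.

## 1. Introduction

Let $X$ be a Hadamard manifold, that is, a smooth, complete, simply connected Riemannian manifold of finite dimension and nonpositive sectional curvature. Given functions $f,f_1,\dots,f_k:X\to\mathbb R$ which are convex along geodesics, consider for $\varepsilon\ge0$ the program

$$(P_\varepsilon)\qquad v(\varepsilon):=\operatorname{Inf}\{f(x): f_1(x)\le\varepsilon,\dots,f_k(x)\le\varepsilon\}.$$

We always suppose that $(P_0)$ has a feasible point. Its Lagrangian dual is

$$(D)\qquad \operatorname{Sup}\Big\{\inf_{x\in X}\Big(f(x)+\sum_{i=1}^k\lambda_if_i(x)\Big):\lambda_1,\dots,\lambda_k\ge0\Big\}.$$

The ***duality gap*** is $\operatorname{Inf}(P_0)-\operatorname{Sup}(D)$, understood as $0$ when both values are $-\infty$. We call the program *Lipschitz* if $f$ and all the $f_i$ are Lipschitz on $X$.

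For $X=\mathbb R^N$, regularity of the constraints can replace a constraint qualification. Rockafellar [18] showed that faithfully convex programs have no gap, and Kummer [16] that it is enough for the constraints to be weakly analytic. Champion [11] derived these results, and a version of that of Auslender [1], from a single condition on the sublevel sets, property $\mathcal D$. These arguments use the possibility of translating almost feasible points along a line of the feasible set.

Many problems, notably on positive definite matrices and on group orbits [8], are convex only for a curved metric, where such translations do not exist. Multiplier rules under Slater's condition are classical in that setting [20]. Recent duality theories there deal with conjugate functions [6] or with unconstrained problems [8, 15]. We know of no earlier description of the manifolds on which the gap between $(P_0)$ and $(D)$ vanishes without any qualification.

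We find that there are exactly two reasons for which it does. The first one is that gaps may not exist at all. The supremum of the gaps for $1$-Lipschitz objectives is a geometric invariant, the *width* of $X$ (theorem 2.5). It is infinite for $\mathbb R^2$, but zero in pinched negative curvature. The second one is symmetry. On a symmetric space, every dual value is already obtained on one flat, so that the Euclidean criteria apply (theorem 5.2).

Our main result, theorem 5.1, contains the converse. *On a real analytic Hadamard manifold, Kummer's theorem holds for all Lipschitz programs if and only if each irreducible factor of the manifold is symmetric or has width zero.* For smooth metrics this is true with the class $\mathcal R$ of definition 3.7 in place of the weakly analytic functions.

The converse is a rigidity statement. The rank rigidity theorems of Ballmann [2], Burns and Spatzier [9], and Eberlein and Heber [13], as well as their extensions to metric spaces [19, 21], require a large group of isometries. Here $X$ may have no isometry other than the identity, and the absence of duality gaps takes over the role played there by recurrence. The one deep result that we quote is a theorem of Eberlein [12], recalled in §4.

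Property $\mathcal D$ and the width are studied in §2. In §3 we introduce a property $\mathcal P$ of the manifold and derive from it the reduction to flats. The manifolds with property $\mathcal P$ are determined in §4. The main theorems are stated, proved and discussed in §5.

## 2. The property $\mathcal D$ on a Hadamard manifold

We first fix notation and recall some standard facts, for which see [5, 7]. Lines and rays are geodesics of unit speed. A *flat* is a complete totally geodesic submanifold isometric to some $\mathbb R^m$, $m\geq 0$. The distance $d$ is convex on $X\times X$, the distance to a convex set is convex, and real valued convex functions are continuous. For two sets, $d(A,B):=\inf\{d(a,b):a\in A,\ b\in B\}$.

Two rays are *asymptotic* if $d(\rho(t),\rho'(t))$ is bounded, hence nonincreasing. Two lines are *parallel* if this function is bounded on $\mathbb R$, hence constant. The classes of asymptotic rays form the sphere at infinity $\partial X$, and $X\cup\partial X$ is compact.

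For $x\in X$ and $\xi\in\partial X$, let $\gamma_{x\xi}$ be the line with $\gamma_{x\xi}(0)=x$ which ends at $\xi$ as $t\to+\infty$, and let $V(x,\xi):=\gamma_{x\xi}'(0)$. The map $V$ is a homeomorphism from $X\times\partial X$ onto the unit tangent bundle $SX$. The Busemann function $b_\xi$, defined up to a constant, is convex and $C^1$, with gradient $-V(\cdot,\xi)$. For any ray $\rho$ ending at $\xi$,

$$\lim_{t\to+\infty}\big(d(x,\rho(t))-t\big)=b_\xi(x)-b_\xi(\rho(0)).\tag{2.1}$$

The link between $(D)$ and the value function is the same as in $\mathbb R^N$.

**Lemma 2.1.** *One has $\operatorname{Sup}(D)=\lim_{\varepsilon\downarrow0}v(\varepsilon)$.*

*Proof.* The dual objective at $\lambda$ is at most $v(\varepsilon)+\varepsilon\sum\lambda_i$, which gives one inequality.

Let now $\varepsilon>0$ and let $\alpha<v(\varepsilon)$ be real. The set of $u\in\mathbb R^{k+1}$ such that $f(x)\le u_0$ and $f_i(x)\le u_i$ ($1\le i\le k$) for some $x$ is convex, and it misses $(\alpha,\varepsilon,\dots,\varepsilon)$. By separation there is a nonzero $\mu\ge0$ with
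$$\mu_0f+\sum_{i\ge1}\mu_if_i\ge\mu_0\alpha+\varepsilon\sum_{i\ge1}\mu_i\quad\text{on }X.$$
Evaluating at a feasible point shows that $\mu_0>0$. Hence $\operatorname{Sup}(D)\ge\alpha$. □

**Lemma 2.2.** *Let $x_n\to\xi\in\partial X$. A closed convex set containing the $x_n$ contains the ray from each of its points to $\xi$. A convex function $\varphi:X\to\mathbb R$ with $\sup_n\varphi(x_n)<+\infty$ is nonincreasing along every line ending at $\xi$.*

*Proof.* The segments $[x,x_n]$ converge to the ray from $x$ to $\xi$. At the point of $[x,x_n]$ at distance $t$ from $x$, the value of $\varphi$ is at most $\varphi(x)+t(\varphi(x_n)-\varphi(x))/d(x,x_n)$. □

The original definition of property $\mathcal D$ involves linear subspaces, but its reformulation in [11, proposition 2.5] is metric, and we adopt it.

**Definition 2.3.** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be l.s.c. and quasiconvex, with $\{h\le t\}\ne\emptyset$. Then $h$ satisfies $\mathcal D(t)$ if $d(C,\{h\le t\})=0$ for every closed convex set $C$ which meets all the sets $\{h\le s\}$, $s>t$.*

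*The width of $X$ is*
$$w(X):=\sup\{d(\rho,\rho'):\rho,\rho'\text{ asymptotic rays}\},$$
*where $d(\rho,\rho')$ is the distance between the images.*

Thus $w(\mathbb R)=0$ and $w(\mathbb R^2)=+\infty$.

**Proposition 2.4.** *Let $h$, $t$ and $C$ be as in definition 2.3, and set $S:=\{h\le t\}$. Then either $C$ meets $S$, or there are asymptotic rays $\rho\subset S$ and $\rho'\subset C$. In particular $d(C,S)\le w(X)$.*

*Proof.* Pick $x_n\in C\cap\{h\le t+1/n\}$. A cluster point of $(x_n)$ in $X$ lies in $C\cap S$. If there is none, a subsequence tends to some $\xi\in\partial X$, and we apply lemma 2.2 to $C$ and to each set $\{h\le s\}$, $s>t$. □

To a ray $\rho$ from $o$ to $\xi$ we attach the Lipschitz convex function

$$g_\rho:=d(o,\cdot)+b_\xi-b_\xi(o).\tag{2.2}$$

In the plane this is Duffin's function $\sqrt{x^2+y^2}-x$, the basic counterexample of [11]. It is nonnegative. It vanishes at $x$ exactly when $b_\xi$ decreases at unit rate along $[o,x]$, that is, when $x\in\rho$. Moreover (2.1) gives

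$$g_\rho(\rho'(t))\to0\quad\text{for every ray }\rho'\text{ ending at }\xi.\tag{2.3}$$

**Theorem 2.5.** *The supremum of the duality gaps of the programs on $X$ with a $1$-Lipschitz objective equals $w(X)$. It does not change if only one Lipschitz constraint is allowed. Moreover, $w(X)=0$ if and only if every l.s.c. quasiconvex function satisfies $\mathcal D(t)$ at every level $t$ with nonempty sublevel set.*

*Proof.* Let $h:=\max_i f_i$ and $\alpha>\operatorname{Sup}(D)$. By lemma 2.1, the set $C:=\{f\le\alpha\}$ meets every $\{h\le\varepsilon\}$, $\varepsilon>0$. If $f$ is $1$-Lipschitz, proposition 2.4 gives $\operatorname{Inf}(P_0)\le\alpha+w(X)$.

Conversely, let $\rho,\rho'$ be asymptotic, and minimize $d(\cdot,\rho')$ subject to $g_\rho\le0$. The primal value is $d(\rho,\rho')$, and the dual value is $0$ by (2.3).

The last assertion follows from proposition 2.4 in one direction, and from the choice $h=g_\rho$, $C=\rho'$ in the other. □

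## 3. The property $\mathcal P$ and the reduction to flats

The *parallel set* $\operatorname{Par}(\gamma)$ of a line $\gamma$ is the union of the lines parallel to $\gamma$. It is closed and convex. It splits isometrically as $\mathbb R\times Y$, the parallel lines being the sets $\mathbb R\times\{y\}$ [7, II.2.14].

**Definition 3.1.** *The manifold $X$ satisfies property $\mathcal P$ if $d(\rho,\operatorname{Par}(\gamma))=0$ whenever the line $\gamma$ and the ray $\rho$ end at the same point of $\partial X$.*

**Lemma 3.2.** *Assume that $X$ satisfies $\mathcal P$, and let $\gamma$ be a line ending at $\xi$.*

i. *For each $x\in X$ there is a unique $\Pi x\in\operatorname{Par}(\gamma)$ such that*
$$d\big(\gamma_{x\xi}(t),\gamma_{\Pi x,\xi}(t)\big)\to0\quad\text{as }t\to+\infty.\tag{3.1}$$
*The map $\Pi$ is a $1$-Lipschitz retraction. For every line $\gamma'$ ending at $\xi$, it maps $\operatorname{Par}(\gamma')$ isometrically onto $\operatorname{Par}(\gamma)$.*

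ii. *$\operatorname{Par}(\gamma)$ is a complete totally geodesic submanifold.*

iii. *Every complete totally geodesic submanifold of $X$ satisfies $\mathcal P$.*

*Proof.* i. The convex function $d(\gamma_{x\xi}(t),\operatorname{Par}(\gamma))$ is bounded for $t\ge0$, so by $\mathcal P$ it decreases to $0$. Let $\varepsilon_n$ be its value at $t=n$, and choose $p_n\in\operatorname{Par}(\gamma)$ with $d(\gamma_{x\xi}(n),\gamma_{p_n\xi}(n))=\varepsilon_n$. These two lines stay within $\varepsilon_n$ for $t\ge n$. Since parallel lines keep a constant distance, $d(p_n,p_m)\le\varepsilon_n+\varepsilon_m$. The limit of $(p_n)$ satisfies (3.1), and for the same reason no other point of $\operatorname{Par}(\gamma)$ does.

Next,
$$d(\Pi x,\Pi y)=\lim_{t\to+\infty}d(\gamma_{x\xi}(t),\gamma_{y\xi}(t))\le d(x,y),$$
with equality if $x,y\in\operatorname{Par}(\gamma')$. The retraction associated with $\gamma'$ provides the inverse map from $\operatorname{Par}(\gamma)$ to $\operatorname{Par}(\gamma')$.

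ii. A closed convex set is a totally geodesic submanifold, possibly with boundary. It is therefore enough to show that every segment $[p,q]\subset\operatorname{Par}(\gamma)$, $p\ne q$, can be prolonged beyond $q$ inside $\operatorname{Par}(\gamma)$.

For $x\in X$, let $p_x$ be the unique point of $\operatorname{Par}(\gamma_{x\xi})$ with $\Pi p_x=p$. It depends continuously on $x$. Indeed $d(x,p_x)=d(\Pi x,p)$ is locally bounded, and if $x_n\to x$, any cluster point of $(p_{x_n})$ lies in $\operatorname{Par}(\gamma_{x\xi})$ and is mapped to $p$.

Let $\Phi(x)$ be the point of $[x,p_x]$ at distance $\min\{1,d(x,p_x)\}$ from $x$. The map $\Phi$ is continuous and moves points by at most $1$. It is thus properly homotopic to the identity, so it has degree one and is onto. Take $x$ with $\Phi(x)=q$. Then $q\in\operatorname{Par}(\gamma_{x\xi})$, so this set is $\operatorname{Par}(\gamma)$ and $p_x=p$. The segment $[p,x]$ is the required prolongation.

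iii. Let $Z$ be such a submanifold, with $\gamma\subset Z$ and $x\in Z$. Then $\gamma_{x\xi}\subset Z$. Along $\gamma_{\Pi x,\xi}$, the convex function $d(\cdot,Z)$ is bounded and tends to $0$ at $+\infty$. Hence this line lies in $Z$. □

We say that $X$ satisfies $\mathcal P_{\exp}$ if it satisfies $\mathcal P$, its curvature is bounded below, and the distance in (3.1) is always $O(e^{-at})$ for some $a>0$, which may depend on $\gamma$ and $x$. The proof of iii shows that $\mathcal P_{\exp}$ also passes to complete totally geodesic submanifolds. We call $X$ *pinched* if its curvature lies between two negative constants.

**Proposition 3.3.** *Manifolds of width zero satisfy $\mathcal P$. Euclidean spaces, pinched manifolds and symmetric spaces of noncompact type satisfy $\mathcal P_{\exp}$. Both properties are stable under Riemannian products.*

*Proof.* The first assertion and the Euclidean case are clear. In a pinched manifold, asymptotic rays approach each other exponentially after a shift of parameter [14].

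Let $X=G/K$ be symmetric of noncompact type, and write $\gamma(t)=e^{tH}o$. Choose an Iwasawa decomposition $G=NAK$ with $H$ in the closed positive chamber. Let $N_H\subset N$ be the subgroup given by the roots which are positive on $H$. The remaining positive roots vanish on $H$. Hence any point can be written $x=nzo$, where $n\in N_H$ and $z$ commutes with all $e^{tH}$. The line $ze^{tH}o=e^{tH}zo$ is parallel to $\gamma$. The line $nze^{tH}o$ starts at $x$, and
$$d(nze^{tH}o,\,ze^{tH}o)=d(e^{-tH}ne^{tH}zo,\,zo)$$
decays exponentially.

Finally, a line in a product has components $\gamma_j(\lambda_jt)$ with $\lambda_j\ge0$. One obtains $\Pi$ by applying the retraction of the $j$-th factor if $\lambda_j>0$, and the identity if $\lambda_j=0$. □

A Lipschitz function cannot distinguish the two lines in (3.1) at infinity. Under exponential convergence, no real valued convex function which is bounded above on them can.

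**Lemma 3.4.** *Assume that the curvature of $X$ is at least $-b^2$, and that two rays satisfy $d(\rho(t),\rho'(t))=O(e^{-at})$, where $a,b>0$. If $\varphi:X\to\mathbb R$ is convex and bounded above on one of them, then it has the same limit along both.*

*Proof.* By lemma 2.2, $\varphi$ decreases along $\rho$ and $\rho'$ to limits $\ell,\ell'\in[-\infty,+\infty[$. By symmetry it suffices to prove $\ell\le\ell'$, and we may assume $\ell>-\infty$.

Fix $s\ge0$ and $\theta\in\,]0,1[$ with $b\theta<a$. For large $T$, set $z:=\rho(s+\theta T)$ and $y:=\rho'(s+T)$. Prolong the segment $[y,z]$ beyond $z$ by the length $\theta T$, up to a point $x_T$.

Since $\exp_z^{-1}$ is $1$-Lipschitz, the angle at $z$ between $y$ and $\rho(s+T)$ is $O(e^{-aT})$. It equals the angle at $z$ between $x_T$ and $\rho(s)$. Rauch's comparison theorem then gives
$$d(x_T,\rho(s))=O\big(e^{-aT}\sinh(b\theta T)\big)\to0.$$
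By convexity, $\varphi(z)\le(1-\theta_T)\varphi(x_T)+\theta_T\varphi(y)$, where $\theta_T:=\theta T/(\theta T+d(z,y))$ tends to $\theta$. In the limit,
$$\ell\le(1-\theta)\varphi(\rho(s))+\theta\ell'.$$
It remains to let $s\to+\infty$. □

**Theorem 3.5.** *Let $\varphi:X\to\mathbb R$ be convex. Assume either that $X$ satisfies $\mathcal P$ and $\varphi$ is Lipschitz, or that $X$ satisfies $\mathcal P_{\exp}$. Then every point $o\in X$ lies in a flat $A$ such that $\inf_A\varphi=\inf_X\varphi$.*

*Proof.* Replacing $\varphi$ by $\log(1+e^\varphi)$, we may assume $\varphi\ge0$. We argue by induction on $\dim X$, the dimension $0$ being trivial. If the infimum is attained, a line through $o$ and a minimizer will do.

Otherwise some minimizing sequence tends to a point $\xi\in\partial X$, and $\varphi$ is nonincreasing along the lines ending at $\xi$. Write $\operatorname{Par}(\gamma_{o\xi})=\mathbb R\times Y$ with $o\in\{0\}\times Y$. By lemma 3.2, $Y$ is a Hadamard manifold with the same property as $X$. The function
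$$\psi(y):=\lim_{t\to+\infty}\varphi(t,y)$$
is real valued and convex on $Y$, and it is Lipschitz if $\varphi$ is.

Let $x\in X$ and $\Pi x=(t_0,y)$. From (3.1) in the Lipschitz case, and from lemma 3.4 in the other,
$$\psi(y)=\lim_{t\to+\infty}\varphi(\gamma_{x\xi}(t))\le\varphi(x).$$
Hence $\inf_Y\psi=\inf_X\varphi$. By induction there is a flat $A'\subset Y$ through $o$ with $\inf_{A'}\psi=\inf_Y\psi$. Take $A:=\mathbb R\times A'$. □

The space $Y$ above is the space of strong asymptote classes used by Leeb [17], and the idea of iterating this construction appears in Caprace [10]. For the norm function on the orbit of a reductive group, the conclusion is a form of the classical Hilbert–Mumford criterion (see [8]).

For a flat $A$ containing a feasible point, let $(P_A)$ and $(D_A)$ be the problems $(P_0)$ and $(D)$ with $X$ replaced by $A$.

**Corollary 3.6.** *Assume either that $X$ satisfies $\mathcal P$ and the program is Lipschitz, or that $X$ satisfies $\mathcal P_{\exp}$. Then every feasible point lies in a flat $A$ such that $\operatorname{Sup}(D_A)=\operatorname{Sup}(D)$.*

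*Proof.* Set $\varphi:=\max\{0,\,f-\operatorname{Sup}(D),\,f_1,\dots,f_k\}$. If $\operatorname{Sup}(D)=-\infty$, use $\log(1+e^f)$ in place of $f-\operatorname{Sup}(D)$. Lemma 2.1 gives $\inf_X\varphi=0$. If $A$ is a flat through the given point with $\inf_A\varphi=0$, the same lemma applied on $A$ gives $\operatorname{Sup}(D_A)\le\operatorname{Sup}(D)$. The reverse inequality holds because $A\subset X$. □

**Definition 3.7.** *Let $h:X\to\mathbb R$ be convex.*

- *It is faithfully convex if it is affine on every line containing a nontrivial segment on which it is affine.*
- *It is weakly analytic if it is constant on every line containing a nontrivial segment on which it is constant.*
- *It belongs to the class $\mathcal R$ if it is constant on every line containing a ray on which it is constant.*

Each of these conditions implies the next, and each passes to restrictions to flats. They hold for strictly convex functions, and for real analytic convex functions when the metric is real analytic.

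The Euclidean results of [11, 16] only use the defining property of $\mathcal R$. We include the short argument.

**Lemma 3.8.** *If $X=\mathbb R^N$ and $f_1,\dots,f_k\in\mathcal R$, there is no duality gap.*

*Proof.* We use induction on $N+k$, the cases $N=0$ and $k=0$ being trivial. We may assume that $\operatorname{Inf}(P_0)$ is finite.

Suppose that some $f_j$ is negative at a feasible point. By Slater's theorem there is $\lambda\ge0$ such that $\operatorname{Inf}(P_0)$ is the infimum of $f+\lambda f_j$ under the other constraints. The induction hypothesis, applied to this new program, concludes.

Otherwise all the $f_i$ vanish on the feasible set. If this set is bounded, then $\{\max_if_i\le1\}$ is compact and $v$ is continuous at $0$. If not, it contains a ray, with direction $e$ say. Each $f_i$ is then constant on one line of direction $e$, hence on all of them. The function $\inf_tf(\cdot+te)$ is finite at the feasible points, so by convexity it is finite everywhere. With this objective, the program restricted to $e^\perp$ has the same value function $v$, and the induction hypothesis applies. □

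## 4. The property $\mathcal P$ in the irreducible case

This section is devoted to the following result.

**Theorem 4.1.** *An irreducible Hadamard manifold which satisfies $\mathcal P$ has width zero or is a symmetric space of noncompact type.*

For $x\in X$ and $\xi\in\partial X$, set $s_x\xi:=\gamma_{x\xi}(-\infty)$. A subset of $\partial X$ is *involutive* if it is invariant under all the maps $s_x$. We rely on the following theorem, which has no hypothesis on the isometry group.

**Eberlein's theorem** ([12], see also [13]). *If $X$ is an irreducible Hadamard manifold and $\partial X$ has a nonempty, proper, closed involutive subset, then $X$ is a symmetric space of noncompact type and of rank at least two.*

Until the end of the section, $X$ is irreducible of dimension $N\ge2$, satisfies $\mathcal P$, and is not symmetric. Consequently

$$\text{the only nonempty closed involutive subset of }\partial X\text{ is }\partial X.\tag{4.1}$$

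For a unit vector $v$ at $x$, let $\gamma_v$ be the line it generates and set $E(v):=T_x\operatorname{Par}(\gamma_v)$. Limits of pairs of parallel lines are parallel, so $E$ has a closed graph.

By lemma 3.2.i, the number $m(\xi):=\dim E(V(x,\xi))$ does not depend on $x$. It is upper semicontinuous, and $m(s_x\xi)=m(\xi)$. The set where it is maximal is therefore closed and involutive. By (4.1), $m$ is constant, and it follows that $E$ is continuous.

If $m=1$, each parallel set is a single line, and (3.1) gives $w(X)=0$. *We now assume $m\ge2$, and we shall reach a contradiction by showing that $X$ is flat.*

Lemmas 4.2 and 4.4 below have counterparts in the theory of regular vectors of Ballmann, Brin and Eberlein ([4], see also [3, ch. IV]). The argument with parallel Jacobi fields is taken from there. Lemma 4.3 is our substitute for recurrence.

**Lemma 4.2.** *Every parallel set is a flat.*

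*Proof.* For a tangent vector $a$, let $R_a:=R(\cdot,a)a$ be the symmetric curvature operator. Since $\operatorname{Par}(\gamma_v)=\mathbb R\times Y$, it suffices to show that $R_z$ vanishes on $E(v)$ for all $v\in SX$ and all unit $z\in E(v)$ orthogonal to $v$.

Set $v_\theta:=\cos\theta\,v+\sin\theta\,z$. These vectors are tangent to a two-dimensional flat, which is contained in each $\operatorname{Par}(\gamma_{v_\theta})$. The latter is totally geodesic and splits off the direction $v_\theta$. Hence $E(v_\theta)$ is invariant under every $R_{v_\phi}$, and
$$R_{v_\phi}=\sin^2(\phi-\theta)\,R_{v_{\theta+\pi/2}}\quad\text{on }E(v_\theta).$$

Suppose that $R_z\ne0$ on $E(v)$. By continuity, $R_{v_{\theta+\pi/2}}\ne0$ on $E(v_\theta)$ for all small $\theta$. It thus has a unit eigenvector $e_\theta\in E(v_\theta)$ with a nonzero eigenvalue. For small $\theta\ne\theta'$, the operator $R_{v_\theta}$ annihilates $e_\theta$, while $e_{\theta'}$ is an eigenvector of it with a nonzero eigenvalue. The vectors $e_\theta$ then form an infinite orthonormal family in one tangent space, which is impossible. □

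An $m$-dimensional flat is contained in the parallel set of each of its lines, so it is equal to it. Hence, for all $x$ and $\xi$, there is exactly one $m$-flat $F(x,\xi)$ which contains $x$ and has $\xi$ in its boundary, namely $\operatorname{Par}(\gamma_{x\xi})$. For an $m$-flat $F$ and $\xi\in\partial F$, we write $\Pi_{F,\xi}:X\to F$ for the retraction of lemma 3.2.

We shall use the angular metric $\angle(\xi,\eta):=\sup_x\angle(V(x,\xi),V(x,\eta))$ on $\partial X$. For rays $\rho,\rho'$ ending at $\xi,\eta$, one has [7, II.9.8]

$$2\sin\tfrac12\angle(\xi,\eta)=\lim_{t\to+\infty}d(\rho(t),\rho'(t))/t.\tag{4.2}$$

In particular the boundary of a flat is a round unit sphere. Below, Lipschitz paths in $\partial X$ are Lipschitz for $\angle$. The words open and closed still refer to the usual topology of $\partial X$, for which such paths are continuous.

**Lemma 4.3.** *Let $s\mapsto\eta(s)$ be a Lipschitz path in $\partial X$, and let $b_s$ be the Busemann function of $\eta(s)$ which vanishes at a given base point. Fix $s$. As $s'\to s$, every sequence of quotients $(b_{s'}-b_s)/(s'-s)$ has a locally uniformly convergent subsequence. Every limit $\beta$ satisfies*
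$$\beta=\beta\circ\Pi_{F,\eta(s)}$$
*for each $m$-flat $F$ with $\eta(s)\in\partial F$.*

*Proof.* Let $L$ be a Lipschitz constant of $\eta$. Since $\nabla b_s=-V(\cdot,\eta(s))$, the quotients are $L$-Lipschitz. They vanish at the base point, so Ascoli's theorem applies.

Along a line ending at $\eta(s)$, the derivative of $b_{s'}-b_s$ is $1-\cos\alpha$, where the angle $\alpha$ is at most $L|s'-s|$. This is $O(|s'-s|^2)$, so $\beta$ is constant on every such line. As $\beta$ is Lipschitz, the conclusion follows from (3.1). □

For $0<c<\pi/2$, consider the spherical caps and the set
$$B_c(x,\xi):=\{\eta\in\partial F(x,\xi):\angle(\xi,\eta)<c\},$$
$$Z_c:=\{\xi\in\partial X:B_c(x,\xi)\text{ does not depend on }x\}.$$
For fixed $\xi$ these caps have the same center, radius and dimension. An inclusion between two of them is therefore an equality.

**Lemma 4.4.** *The set $Z_c$ is nonempty for some $c$.*

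*Proof.* We first show that $E$ is smooth on a nonempty open subset of $SX$. Let $K(v)$ be the space of initial values of the parallel Jacobi fields along $\gamma_v$. It contains $E(v)$. If $\tau_t$ denotes parallel transport along $\gamma_v$, then $K(v)$ is the decreasing intersection of the kernels of the semidefinite operators
$$Q_T(v):=\int_{-T}^T\tau_t^{-1}R_{\gamma_v'(t)}\tau_t\,dt,$$
which depend smoothly on $v$. Choose $v_0$ minimizing $\dim K$, and $T$ with $K(v_0)=\ker Q_T(v_0)$. For $v$ in a neighbourhood $U$ of $v_0$,
$$\dim K(v_0)\le\dim K(v)\le\dim\ker Q_T(v)\le\dim K(v_0).$$
Thus $K=\ker Q_T$ is smooth on $U$.

Let $v\in U$ and $e\in K(v)$. Extend $e$ to a smooth local section of $K$ and integrate its horizontal lift. This gives a curve $v(s)$ in $U$ starting at $v$, parallel along its base curve $x(s)$, with $x'(s)\in K(v(s))$ and $x'(0)=e$. The variation fields of the lines $\gamma_{v(s)}$ are parallel Jacobi fields, so these lines are mutually parallel. Hence $e\in E(v)$, and $E=K$ on $U$.

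Write $v_0=V(x,\xi)$. Near $v_0$, the great spheres $E(v)\cap S_xX$ are integral manifolds of a smooth distribution on the unit sphere $S_xX$. A foliation chart provides $c\in\,]0,\pi/2[$ with the following property:

$(*)$ every $1$-Lipschitz curve $v:[0,c[\,\to S_xX$ with $v(0)=v_0$ and $v'(s)\in E(v(s))$ almost everywhere stays in $E(v_0)$.

Now let $y\in X$, and identify $F':=F(y,\xi)$ with $\mathbb R^m$, with origin $y$. Let $\eta(s)$ be a unit speed great circle of $\partial F'$ with $\eta(0)=\xi$. The curve $v(s):=V(x,\eta(s))$ is $1$-Lipschitz. With $y$ as base point, we have $b_s=-\langle\cdot,\eta(s)\rangle$ on $F'$. By lemma 4.3, the derivative $\partial_sb_s$ exists at every point of $X$, and equals
$$\beta_s:=-\langle\Pi_{F',\eta(s)}(\cdot),\eta'(s)\rangle.$$

The function $\beta_s$ is $1$-Lipschitz, and $\Pi_{F',\eta(s)}$ maps $F(x,\eta(s))$ isometrically onto $F'$. So $\beta_s$ increases at unit rate along a line $\sigma$ with $\sigma(0)=x$ and $e(s):=\sigma'(0)\in E(v(s))$. Then
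$$\beta_s(\sigma(1))-d(\cdot,\sigma(1))\le\beta_s\le\beta_s(\sigma(-1))+d(\cdot,\sigma(-1)),$$
with equalities at $x$. Thus $\beta_s$ is differentiable at $x$, with gradient $e(s)$.

We differentiate the identity $b_s-b_0=\int_0^s\beta_r\,dr$ at $x$. Dominated convergence gives
$$v(s)-v(0)=-\int_0^se(r)\,dr.$$
By $(*)$, $v(s)\in E(v_0)$ for $0\le s<c$, which means that $\eta(s)\in\partial F(x,\xi)$. Hence $B_c(y,\xi)\subset B_c(x,\xi)$ for every $y$, and $\xi\in Z_c$. □

**Lemma 4.5.** *The set $Z_c$ is closed and involutive.*

*Proof.* A point $\xi$ belongs to $Z_c$ if and only if the following holds for all $x,y\in X$: whenever a unit vector $V(x,\eta)\in E(V(x,\xi))$ makes an angle less than $c$ with $V(x,\xi)$, one has $V(y,\eta)\in E(V(y,\xi))$. Since $E$ is continuous, $Z_c$ is closed.

Fix $\xi\in Z_c$ and $p\in X$. We have to show that $s_p\xi\in Z_c$. Write $F_x:=F(x,\xi)$, and let $B$ be the cap $B_c(x,\xi)$, which is common to all the spheres $\partial F_x$.

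*Step 1: coordinates near $s_pB$.* Let $\Sigma$ be the image under $\exp_p$ of a small open ball centered at $0$ in $(T_pF_p)^\perp$. If the ball is small enough, distinct points of $\Sigma$ lie in distinct flats $F_x$. Otherwise, by continuity of $E$, directions of chords of $\Sigma$ would accumulate at a unit vector tangent to both $\Sigma$ and $F_p$.

Consider the continuous map
$$\Psi:\Sigma\times B\to\partial X,\qquad\Psi(x,\zeta):=s_x\zeta.$$
The points $\zeta$, $\zeta'$ and $s_{x'}\zeta'$ all lie in the round sphere $\partial F_{x'}$, so $\angle(\zeta,s_{x'}\zeta')=\pi-\angle(\zeta,\zeta')$. As $\angle(\zeta,s_x\zeta)=\pi$, the triangle inequality gives

$$\angle(\zeta,\zeta')\le\angle\big(\Psi(x,\zeta),\Psi(x',\zeta')\big).\tag{4.3}$$

If $\Psi(x,\zeta)=\Psi(x',\zeta')$, then $\zeta=\zeta'$, and the lines $\gamma_{x\zeta}$, $\gamma_{x'\zeta}$ are parallel. Hence $F_x=F_{x'}$ and $x=x'$. So $\Psi$ is injective. Both $\Sigma\times B$ and $\partial X$ are manifolds of dimension $N-1$. By invariance of domain, $\Psi$ is a homeomorphism onto an open set $\Omega\subset\partial X$.

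In the next two steps, $\eta(s)=\Psi(x(s),\zeta(s))$ is a Lipschitz path in $\Omega$, defined on a compact interval. We prove that $x(s)$ is constant.

*Step 2: the path $\omega(s):=\Psi(x(s),\xi)$ is Lipschitz.* Identify $B$ isometrically with a cap of the unit sphere of $\mathbb R^m$. For each $x$, let $\phi_x:\mathbb R^m\to F_x$ be the isometry with $\phi_x(0)=x$ which induces this identification at infinity. Given two parameters $s,s'$, set
$$\Delta(a,a'):=\lim_{t\to+\infty}d\big(\phi_{x(s)}(ta),\phi_{x(s')}(ta')\big)/t.$$
By convexity of $d$, the function $\Delta$ is sublinear on $\mathbb R^m\times\mathbb R^m$. It is $1$-Lipschitz in each variable, and $\Delta(a,a)=0$ for $a$ in the cone $\mathbb R_+B$.

Write $\zeta=\zeta(s)$, $\zeta'=\zeta(s')$ and $\varepsilon=\angle(\eta(s),\eta(s'))$. From (4.2) and (4.3),
$$\Delta(-\zeta,-\zeta)\le\Delta(-\zeta,-\zeta')+|\zeta-\zeta'|\le2\varepsilon.$$
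The path $\zeta(\cdot)$ stays in a compact subset of the open cap $B$. There is thus $M>0$, independent of $s$, such that $M\zeta-\xi\in\mathbb R_+B$. Writing $-\xi=M(-\zeta)+(M\zeta-\xi)$, we obtain $\Delta(-\xi,-\xi)\le2M\varepsilon$. By (4.2), $\omega$ is Lipschitz, with constant $L$ say.

*Step 3: the path $\omega$ is constant.* Let $b_s$ be the Busemann function of $\omega(s)$ which vanishes at $p$, and set $u_s:=b_\xi+b_s$. This convex function has zero gradient on $F_{x(s)}$, so on that flat it equals its minimum $\mu(s)$.

Fix $s$ and $z\in F_{x(s)}$. Since $\nabla u_s(z)=0$, we have $|\nabla u_{s'}(z)|\le L|s'-s|$. By convexity,
$$0\le u_{s'}(z)-\mu(s')\le L|s'-s|\,d(z,F_{x(s')}).$$
The last distance tends to $0$ as $s'\to s$, because $x(\cdot)$ and $E$ are continuous. Therefore
$$b_{s'}(z)-b_s(z)=\mu(s')-\mu(s)+o(|s'-s|).$$
It follows that every limit $\beta$ given by lemma 4.3 for the path $\omega$ is constant on $F_{x(s)}$. By that lemma $\beta$ is constant on $X$, and it vanishes at $p$. Thus $\partial_sb_s=0$ for every $s$, and $\omega$ is constant. Since $\Psi$ is injective, $x(s)$ is constant.

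*Step 4: conclusion.* Let $y\in X$, and let $\eta:[0,c[\,\to\partial F(y,s_p\xi)$ be a unit speed arc of great circle starting at $s_p\xi$. The set $I$ of parameters with $\eta(s)\in\partial F_p$ is closed and contains $0$.

If $s\in I$, then $\angle(\eta(s),s_p\xi)<c$ gives $\eta(s)\in\Psi(\{p\}\times B)\subset\Omega$. By steps 2 and 3, $\eta$ remains in $\Psi(\{p\}\times B)$ for nearby parameters. So $I$ is also open, and $I=[0,c[$. As $F_p=F(p,s_p\xi)$, we have shown that $B_c(y,s_p\xi)\subset B_c(p,s_p\xi)$ for all $y$. Hence $s_p\xi\in Z_c$. □

*Proof of theorem 4.1.* The real line has width zero, so only the contradiction announced above remains to be derived. By lemmas 4.4 and 4.5 and by (4.1), $Z_c=\partial X$ for some $c$.

Fix $p$ and $\xi$, and let $y\in X$. The set $\partial F(p,\xi)\cap\partial F(y,\xi)$ is nonempty and closed. If $\eta$ belongs to it, the two flats are $F(p,\eta)$ and $F(y,\eta)$, so their boundaries share a cap around $\eta$. The set is thus open in the sphere $\partial F(p,\xi)$, which is connected because $m\ge2$.

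Hence the two spheres coincide, and $s_y\xi=s_p\xi$. The lines $\gamma_{y\xi}$ and $\gamma_{p\xi}$ are then parallel, so $y\in F(p,\xi)$. Thus $X=F(p,\xi)$ is flat, contrary to irreducibility. □

## 5. Duality gap in geodesically convex programming

We can now state the main result.

**Theorem 5.1.** *For a Hadamard manifold $X$, the following are equivalent.*

1. *For every Lipschitz program on $X$, each feasible point lies in a flat $A$ with $\operatorname{Sup}(D_A)=\operatorname{Sup}(D)$.*
2. *No feasible Lipschitz program on $X$ with constraints in the class $\mathcal R$ has a duality gap.*
3. *$X$ satisfies property $\mathcal P$.*
4. *$X$ is a Riemannian product of one or more factors, each of which has width zero or is a symmetric space of noncompact type.*

*If the metric is real analytic, one may replace the class $\mathcal R$ in (2) by the weakly analytic functions, or by the faithfully convex functions. In each of these versions, if (2) fails, it fails for a program with a single constraint.*

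*Proof.* The implication (4) ⇒ (3) is contained in proposition 3.3. For (3) ⇒ (4), decompose $X$ into irreducible factors by de Rham's theorem, counting the Euclidean factor as a product of lines. Each factor satisfies $\mathcal P$ by lemma 3.2.iii, and theorem 4.1 applies.

Corollary 3.6 gives (3) ⇒ (1). For (1) ⇒ (2), lemma 3.8 yields

$$\operatorname{Inf}(P_0)\le\operatorname{Inf}(P_A)=\operatorname{Sup}(D_A)=\operatorname{Sup}(D).\tag{5.1}$$

Assume now that $\mathcal P$ fails. There are a line $\gamma$ and a ray $\rho$, both ending at some $\xi$, with $d(\rho,\operatorname{Par}(\gamma))>0$. We look for a Lipschitz convex function $h\ge0$, in the required class, such that

$$\gamma\subset\{h=0\}\subset\operatorname{Par}(\gamma),\qquad h(\rho(t))\to0.\tag{5.2}$$

The problem of minimizing $d(\cdot,\rho)$ subject to $h\le0$ will then have a positive primal value and a zero dual value.

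Let $\xi^-:=\gamma(-\infty)$ and $u:=b_\xi+b_{\xi^-}$, normalized by $u(\gamma(0))=0$. This function is the decreasing limit, as $n\to+\infty$, of the functions (2.2) attached to the rays $\gamma([-n,+\infty[)$. So $u\ge0$, and by (2.3) it tends to $0$ along every ray ending at $\xi$. By symmetry the same is true at $\xi^-$. The zeros of $u$ are its critical points, that is, the points where $V(x,\xi)=-V(x,\xi^-)$. Hence $\{u=0\}=\operatorname{Par}(\gamma)$.

Let $r$ be an upper bound for $d(\rho(t),\gamma)$, and set
$$h:=u+\max\{0,\ d(\cdot,\gamma)-r\}.$$
Then (5.2) holds. A ray on which $h$ is constant stays at a bounded distance from $\gamma$, so it ends at $\xi$ or $\xi^-$. Both terms of $h$ are nonincreasing along it, hence constant, and this forces $u=0$ on the ray. The ray is therefore part of a line parallel to $\gamma$, on which $h$ is constant. Thus $h\in\mathcal R$, which proves (2) ⇒ (3).

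Suppose finally that the metric is real analytic. Faithfully convex functions are weakly analytic and belong to $\mathcal R$, so it is enough to obtain (5.2) with $h$ faithfully convex. Set
$$U_j:=\{u\le1/j\},\qquad\chi(s):=\sqrt{1+s^2}-1,\qquad h:=\sum_{j\ge1}2^{-j}\chi\big(d(\cdot,U_j)\big).$$
This function is convex and $1$-Lipschitz, with zero set $\operatorname{Par}(\gamma)$. Along $\rho$, each distance $d(\cdot,U_j)$ is at most $r$ and eventually zero. So (5.2) holds.

If $h$ is affine on a nontrivial segment, so is each of its terms. As $\chi$ is increasing and strictly convex on $\mathbb R_+$, each $d(\cdot,U_j)$ is constant on that segment, and so is their limit $d(\cdot,\operatorname{Par}(\gamma))$. For an analytic metric, $\operatorname{Par}(\gamma)$ is a complete totally geodesic submanifold [5, §2]. Its normal exponential map is an analytic diffeomorphism onto $X$, so $d(\cdot,\operatorname{Par}(\gamma))^2$ is analytic. This distance is therefore constant on the whole line containing the segment. Since $h\le d(\cdot,\operatorname{Par}(\gamma))$, the convex function $h$ is bounded on that line, hence constant. □

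On the spaces most used in optimization, the Lipschitz hypothesis can be removed.

**Theorem 5.2.**

i. *Let $X$ be a Riemannian product of Euclidean spaces, symmetric spaces of noncompact type and pinched Hadamard manifolds, and let $f,f_1,\dots,f_k:X\to\mathbb R$ be convex, with $(P_0)$ feasible. Then each feasible point lies in a flat $A$ with $\operatorname{Sup}(D_A)=\operatorname{Sup}(D)$. If the $f_i$ belong to $\mathcal R$, in particular if they are weakly analytic, there is no duality gap.*

ii. *Let $X$ be pinched, let $f:X\to\mathbb R$ be convex, and let $h:X\to\mathbb R\cup\{+\infty\}$ be l.s.c. and quasiconvex with $\{h\le t\}\ne\emptyset$. Then*
$$\lim_{s\downarrow t}\ \inf_{\{h\le s\}}f=\inf_{\{h\le t\}}f.$$
*In particular, no feasible program with real valued convex data on $X$ has a duality gap.*

*Proof.* Part i follows from proposition 3.3, corollary 3.6 and (5.1).

For ii, let $\alpha$ exceed the limit on the left, and apply proposition 2.4 to $C:=\{f\le\alpha\}$. If $C$ meets $\{h\le t\}$, the right-hand side is at most $\alpha$. Otherwise there are asymptotic rays $\rho\subset\{h\le t\}$ and $\rho'\subset C$. After a shift of parameter they approach each other exponentially, and lemma 3.4 gives $\lim_{r\to+\infty}f(\rho(r))\le\alpha$. The opposite inequality is obvious. □

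We add some consequences and comments.

- Theorem 5.2.i applies to the positive definite matrices $Q$ with their affine invariant metric. The functions $\operatorname{tr}(BQ)$ and $\operatorname{tr}(BQ^{-1})$ with $B\succeq0$, the functions $\pm\log\det Q$, and the squared distances to given points are analytic and geodesically convex. A feasible system of upper bounds on nonnegative combinations of them produces no gap, for any real valued geodesically convex objective. Some condition on the constraints is necessary, since this space has infinite width for matrices of order at least two.

- The argument (5.1) also transfers other Euclidean criteria to the spaces of theorem 5.2.i. By [11, theorem 4.1], there is no gap as soon as the restriction of $\max_if_i$ to each flat through one fixed feasible point satisfies $\mathcal D(0)$. By [11, proposition 3.4], this is the case if each restricted constraint is weakly analytic or belongs to Auslender's class $\mathcal F$.

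- If $X$ covers a compact manifold $M$, then $w(X)$ is the supremum of the widths of the flat strips of $X$ (zero if there are none). Indeed, let $\rho,\rho'$ be asymptotic, and move the points $\rho(n)$ into a compact set by deck transformations. A subsequence of the translated pairs converges to two parallel lines at distance at least $d(\rho,\rho')$, and such lines bound a flat strip. The converse inequality is clear.

- If moreover $M$ is real analytic, flat strips extend to flat planes. By the flat plane theorem [7, III.H.1.5], $w(X)=0$ then means that $\pi_1(M)$ is Gromov hyperbolic. So for irreducible $X$, Kummer's theorem holds for Lipschitz programs exactly when $M$ is locally symmetric or $\pi_1(M)$ is hyperbolic.

- Negative curvature without pinching is not sufficient. The analytic metric $dt^2+(1+e^{-t})^2dy^2$ on $\mathbb R^2$ has nonconstant negative curvature. The rays $\{y=\mathrm{const},\ t\ge0\}$ show that its width is infinite. By theorem 5.1, it carries a Lipschitz program with one faithfully convex constraint and a positive gap.

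- For metrics which are only smooth, we do not know whether the absence of gaps for weakly analytic constraints already implies $\mathcal P$.

We close by showing that the Lipschitz hypothesis cannot be dropped from theorem 5.1. Let $G:\mathbb R\to\,]0,+\infty[$ be smooth, convex and decreasing, with $G(t)=e^{-t}$ for $t\le0$ and $G(t)=1/\log t$ for large $t$. The metric $dt^2+G(t)^2dy^2$ makes $\mathbb R^2$ a Hadamard surface.

This surface has width zero. The rays on which $y$ is constant and $t\to+\infty$ approach each other because $G\to0$. By Clairaut's relation, $t\to-\infty$ along every other ray. There the curvature is $-1$, so asymptotic rays again come arbitrarily close.

Set $q:=-G'/G$ and $p(t):=\int_t^{+\infty}q^2$. Then $p(t)\sim1/(t\log^2t)$ is integrable at $+\infty$, and we may define
$$f(t,y):=\exp\Big(y+\int_t^{+\infty}p\Big).$$
In the coordinates $(t,y)$, the Riemannian Hessian of $f$ is
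$$f\cdot\begin{pmatrix}p^2+q^2&q-p\\ q-p&1+G^2pq\end{pmatrix}.$$
This matrix is positive definite since $p,q>0$, so $f$ is convex.

Let $f_1$ be the distance to the line $\{y=0\}$. It belongs to $\mathcal R$ because the width is zero. Under the constraint $f_1\le0$ we have $\operatorname{Inf}(P_0)=1$. On the other hand, for each fixed $y$ one has $f_1(t,y)\le|y|G(t)\to0$ and $f(t,y)\to e^y$ as $t\to+\infty$. Hence $\operatorname{Sup}(D)=0$.
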